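# Polynomial Hulls and the Limits of the Maurey–Jones–Barron Bound for Product Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $f$ be a unit vector of a Hilbert space with finite variation $b$ with respect to a subset $G$ of the unit ball. By the Maurey–Jones–Barron bound, the $d$-fold product $f^{\otimes d}$ can be approximated to a fixed accuracy by combining $O(b^{2d})$ products of elements of $G$. We study how far the base $b^2$ can be lowered. For signed output weights of Euclidean norm at most one, the optimal base is determined exactly, for every such $f$ and $G$, by the polynomial hull of the union of two balls. For unrestricted weights, either the bound is tight up to a factor independent of $d$ or it can be improved exponentially, and one violation of an explicit inequality forces the second case. For a Gaussian approximated by translates of a narrower Gaussian, the optimal base with unrestricted weights is computed and shown to be smaller than the one with bounded weights.**

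***Index Terms*—Curse of dimensionality, Gaussian networks, polynomial hull, tensor products, variable-basis approximation, variation norm.**

## I. INTRODUCTION

A feedforward network is of use in a high-dimensional task only if the number of its hidden units remains manageable. The most general guarantee of this kind is due to Maurey (see [1]), Jones [2], and Barron [3]. It bounds the error of approximation by $n$ elements of a set $G$ using two norms of the target, its Hilbert norm and its $G$-variation, and it decreases as $1/\sqrt n$.

The dependence on $n$ is well understood. Makovoz [4] and Siegel and Xu [5] have found faster rates for particular units when the number of variables is fixed. In the opposite direction, Mhaskar and Micchelli [6], Kůrková, Savický, and Hlaváčková [7], and Kůrková and Sanguineti [8] have used orthonormal sets to show that $1/\sqrt n$ is optimal in the worst case. Two reservations are made in [8]: the method is confined to orthonormal sets, and the norms in the bound may grow with the number $d$ of variables.

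The present work starts from these reservations. For a product $f(x_1)\cdots f(x_d)$ and units that are products too, the variation equals $b^d$, where $b$ is the variation of $f$. The bound then calls for about $b^{2d}$ units, so what matters most is the base $b^2$. One may try to lower it by applying the bound to a nearby function of smaller variation, as in Barron *et al.* [9]. We ask how much this can achieve, and when the base cannot be lowered by any method.

Answers are known in special cases. For orthonormal $G$, the problem reduces to Shannon's source coding theorem [10]. Yu and Tan [11] have determined Rényi resolvability. At order two, this gives the exact base for equally weighted mixtures of probability densities on a finite alphabet. Lower bounds for positive weights are standard in numerical integration (see Novak and Woźniakowski [12, Ch. 10]). For arbitrary weights, Vybíral [13] and Hinrichs *et al.* [14] have obtained lower bounds for kernels built from squares of kernels. Bravyi *et al.* [15] have treated a symmetric pair of vectors arising in the simulation of quantum circuits. We know of no earlier formula that covers a general set $G$ and permits cancellation between terms.

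We prove such a formula for signed weights of bounded Euclidean norm. The optimal base is again determined by the two norms, but through the *polynomial hull* of the union of their complexified balls. From the formula we derive a necessary and sufficient condition for $b^2$ to be optimal with bounded weights, and another one for unrestricted weights. Finally, we solve the unrestricted problem for a Gaussian target and Gaussian units of a fixed smaller width.

Section II fixes the notation. Section III states the results and Section IV discusses them. The proofs are collected in Section V.

## II. PRELIMINARIES

### A. Networks With Product Units

Throughout, $X$ is a real Hilbert space and $G$ is a nonempty subset of its closed unit ball. We write $X^{\otimes d}$ for the Hilbert tensor power and put

$$G^{\otimes d}=\{g_1\otimes\cdots\otimes g_d:\ g_1,\dots,g_d\in G\}.$$

If $X=L_2(\mu)$, then $X^{\otimes d}=L_2(\mu^d)$ and $G^{\otimes d}$ consists of the functions $g_1(x_1)\cdots g_d(x_d)$. Gaussian radial units of a fixed width, indicators of boxes, and tensor-product splines have this form. A one-hidden-layer network with $n$ such units computes an element of $\operatorname{span}_nG^{\otimes d}$, the set of linear combinations of at most $n$ elements of $G^{\otimes d}$. The distance from $h$ to a set $M$ is denoted by $\|h-M\|$. Logarithms are natural.

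### B. Approximation by Variable-Basis Functions

The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of $cl\operatorname{conv}(G\cup-G)$. We abbreviate $G^{\otimes d}$-variation to $\|\cdot\|_{G,d}$. The Maurey–Jones–Barron bound will be used in the form given by Maurey's argument (see [1], [3, Lemma 1]).

**Theorem 1:** If $\|h\|_G\le v$, then for every positive integer $n$ and every $\delta>0$ there are $g_1,\dots,g_n\in G\cup-G$ such that

$$\Big\|h-\frac vn\sum_{i=1}^ng_i\Big\|^2\le\frac{v^2-\|h\|^2}{n}+\delta .$$

From now on, $f\in X$ has norm one and finite variation, and

$$b=\|f\|_G,\qquad \beta=\sup_{g\in G}|\langle f,g\rangle| .$$

Then $b\ge1$ and $1=\langle f,f\rangle\le\beta b$. For $0<\varepsilon<1$ we consider three quantities.

- $N_d(\varepsilon)$ is the least $n$ such that $\|f^{\otimes d}-\operatorname{span}_nG^{\otimes d}\|\le\varepsilon$.
- $N_d^*(\varepsilon)$ is the least $n$ such that $\|f^{\otimes d}-\sum_{i=1}^nw_ig_i\|\le\varepsilon$ for some $g_i\in G^{\otimes d}$, not necessarily distinct, and real $w_i$ with $\sum w_i^2\le1$.
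- $V_d(\varepsilon)=\inf\{\|h\|_{G,d}:\ \|f^{\otimes d}-h\|\le\varepsilon\}$.

Clearly $N_d\le N_d^*$. For orthonormal $G$ the two coincide, because a best approximant keeps the $n$ largest coefficients.

**Proposition 1:** For all positive integers $d,n$ and all $\varepsilon\in(0,1)$

i) $\|f^{\otimes d}\|_{G,d}=b^d$, and hence $N_d(\varepsilon)\le\lceil b^{2d}/\varepsilon^2\rceil$;

ii) $V_d(\varepsilon)^2\le N_d^*(\varepsilon)\le\lceil16V_d(\varepsilon/2)^2/\varepsilon^2\rceil$;

iii) $\|f^{\otimes d}-\operatorname{span}_nG^{\otimes d}\|$ is nondecreasing in $d$.

### C. Polynomial Hulls

Let $B$ be the closed unit ball of the complexification $X_{\mathbb C}$ of $X$, and let

$$B_G=cl\Big\{\sum c_ig_i:\ g_i\in G,\ c_i\in\mathbb C,\ \sum|c_i|\le1\Big\},$$

the sums being finite. Let $K\subset X_{\mathbb C}$ be closed, bounded, and balanced. We write $u\in\operatorname{hull}K$ if $u$ lies in a finite-dimensional complex subspace $Y$ such that

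$$|P(u)|\le\max_{K\cap Y}|P|$$

for every homogeneous holomorphic polynomial $P$ on $Y$. In finite dimension this is the usual polynomial hull of $K$. Define

$$\nu=\nu(f,G)=\inf\{t>0:\ f\in\operatorname{hull}(\theta B\cup tB_G)\text{ for some }\theta\in(0,1)\}.\tag{1}$$

No tensor power occurs in this definition.

## III. TIGHT BOUNDS ON THE NUMBER OF PRODUCT UNITS

Our main result identifies the optimal base for bounded weights.

**Theorem 2:** Let $G$ be a subset of the unit ball of a real Hilbert space and $f$ a unit vector of finite $G$-variation. Then, for every $\varepsilon\in(0,1)$

$$\lim_{d\to\infty}V_d(\varepsilon)^{1/d}=\nu,\qquad\lim_{d\to\infty}N_d^*(\varepsilon)^{1/d}=\nu^2 .$$

Thus $\nu^2$ is the best base obtainable by applying Theorem 1 to any function within $\varepsilon$ of the target. Since $V_d(\varepsilon)^2\le n\sum w_i^2$ for every $n$-term approximant of accuracy $\varepsilon$, a smaller base requires exponentially large weights.

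If the hull were omitted in (1), the infimum would be $b$. The next theorem tells when taking the hull makes a difference.

**Theorem 3:** Under the assumptions of Theorem 2

$$\frac1\beta\le\nu\le b\,\exp\Big(-\frac{(\beta-1/b)^2}{384}\Big).$$

In particular, $\nu=b$ if and only if $\beta b=1$.

For orthonormal $G$, the source coding theorem and its strong converse give $\nu^2=e^{H}$, where $H$ is the entropy of the distribution $(\langle f,g\rangle^2)_{g\in G}$. If $f$ has the two coefficients $\cos(\pi/4+x)$ and $\sin(\pi/4+x)$, then both $\log(b/\nu)$ and $(\beta-1/b)^2$ are asymptotic to $x^2/2$ as $x\to0$. So the square in Theorem 3 cannot be replaced by a lower power.

We now remove the restriction on the weights.

**Theorem 4:** Under the assumptions of Theorem 2, exactly one of the following holds.

i) For all positive integers $d$ and $n$

$$\|f^{\otimes d}-\operatorname{span}_nG^{\otimes d}\|^2\ge1-\frac n{b^{2d}} .\tag{2}$$

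In this case $\beta b=1$, and $(1-\varepsilon^2)b^{2d}\le N_d(\varepsilon)\le\lceil b^{2d}/\varepsilon^2\rceil$ for all $d$ and all $\varepsilon\in(0,1)$.

ii) There are $t\in(0,b)$ and $\theta\in(0,1)$ such that $N_d(\theta^d)\le t^{2d}$ for all large $d$.

For $n\le b^{2d}$, the right-hand side of (2) is the exact squared error for a sum of orthonormal vectors with equal coefficients. This is the kind of function that is extremal in [8, Theorem 3]. Hence $b^2$ is optimal only if the target is at least as hard as this example for every $d$ and $n$. One network that does better, by however little, yields an exponential saving.

**Corollary 1:**

i) If $G$ is orthonormal, case i) of Theorem 4 holds if and only if the nonzero coefficients of $f$ have equal moduli.

ii) If $G$ is finite, case i) holds for at most finitely many $f$.

iii) Let $G=\{g_1,g_2\}$ consist of linearly independent unit vectors, and let $f=a_1g_1+a_2g_2$ with $a_1,a_2>0$. Then case i) holds if and only if $a_1=a_2$ and $\langle g_1,g_2\rangle\ge0$.

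Sufficiency in iii) is known [13]–[15]. Our last result shows that, for Gaussian networks, the three bases under discussion are all different.

**Theorem 5:** Let $X=L_2(\mathbb R)$, let $G$ consist of the translates of $g_0(x)=(4/\pi)^{1/4}e^{-2x^2}$, and let $f(x)=\tau^{-1/2}g_0(x/\tau)$ with $\tau>1$. Put

$$E(\tau)=\log\frac{\tau^2+1}{2\tau}+\Big(\frac{\tau^2-1}{2\tau}\Big)^2\log\frac{\tau^2+1}{\tau^2-1},$$

$$E^*(\tau)=\log\frac{\tau^2+1}{2\tau}+\Big(\frac{\tau^2-1}{2\tau}\Big)^2\,\frac1\tau\log\frac{\tau+1}{\tau-1}.$$

Then, for every $\varepsilon\in(0,1)$

$$\lim_{d\to\infty}N_d(\varepsilon)^{1/d}=e^{E(\tau)}<e^{E^*(\tau)}\le\nu^2<b^2=\tau .$$

For $\tau=2$, Theorem 1 gives the base $2$, bounded weights require a base above $1.702$, and the optimal base is $1.666\ldots$. As $\tau\downarrow1$, we have $E(\tau)\sim(\tau-1)^2\log\frac1{\tau-1}$, whereas $\log b^2\sim\tau-1$. So Theorem 1 can overestimate the exponent by an arbitrarily large factor.

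## IV. DISCUSSION

In the worst case over functions with prescribed norms, the Maurey–Jones–Barron bound admits no essential improvement [8]. For product functions, Theorems 3 and 4 show that tightness requires the exact equality $\beta b=1$. With bounded weights, this equality is also sufficient, and Theorem 2 gives the precise gain when it fails.

Several tools in the proofs are borrowed. The polynomial in Lemma 2 is the small-error approximation of the AND function of Buhrman *et al.* [16]. Such polynomials have served as approximate projections in Arad *et al.* [17]. Beigi and Tomamichel [18] have recently used them, with control of a projective norm, to prove strong converses. Lemma 3 is a variant of the subexponential polarization estimate of Dimant, Galicer, and Rodríguez [19]. The proof of Theorem 5 uses Glauber's coherent states [20] and a rank argument of the kind found in [13] and [21].

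Our results concern Hilbert norms, product targets, and product units. Formula (1) is a variational characterization, and for Gaussians we have only bounded its value. In case ii) of Theorem 4, we have not determined the optimal unrestricted base for general $G$. We also do not know whether (2) is equivalent to a condition on $f$ and $G$ that involves no tensor powers.

## V. PROOFS

### A. Proof of Proposition 1

i) Products of elements of $cl\operatorname{conv}(G\cup-G)$ have $G^{\otimes d}$-variation at most one, so $\|f^{\otimes d}\|_{G,d}\le b^d$. For $0<b'<b$, separation gives $y$ with $\sup_G|\langle y,g\rangle|\le1$ and $\langle y,f\rangle>b'$. Testing with $y^{\otimes d}$ gives the reverse inequality. The bound on $N_d$ follows from Theorem 1.

ii) The lower bound is the Cauchy–Schwarz inequality. For the upper bound, take $h$ within $\varepsilon/2$ of $f^{\otimes d}$ with $\|h\|_{G,d}\le v=\frac32V_d(\varepsilon/2)$. For the stated $n$ we have $v/\sqrt n\le3\varepsilon/8$. So Theorem 1 approximates $h$ within $\varepsilon/2$, with $\sum w_i^2=v^2/n\le1$.

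iii) Taking the inner product with $f$ in the last factor is a contraction from $X^{\otimes(d+1)}$ to $X^{\otimes d}$. It sends $f^{\otimes(d+1)}$ to $f^{\otimes d}$, and elements of $G^{\otimes(d+1)}$ to multiples of elements of $G^{\otimes d}$. □

### B. Proof of Theorem 2

We need three lemmas.

**Lemma 1:** If $f\in\operatorname{hull}(\theta B\cup tB_G)$, then for every $d$ there is $h\in X^{\otimes d}$ with $\|f^{\otimes d}-h\|\le\theta^d$ and $\|h\|_{G,d}\le t^d$.

*Proof:* Let $K=\theta B\cup tB_G$ and let $Y$ be as in the definition of the hull. The convex hull $C$ of $\{z^{\otimes d}:z\in K\cap Y\}$ is compact and balanced. For each linear functional $\Phi$ on $Y^{\otimes d}$, the map $z\mapsto\Phi(z^{\otimes d})$ is a homogeneous polynomial, so $|\Phi(f^{\otimes d})|\le\max_C|\Phi|$. By separation, $f^{\otimes d}\in C$.

In a convex combination representing $f^{\otimes d}$, the terms with $z\in\theta B$ add up to a vector of norm at most $\theta^d$. The others add up to an element of $t^dB_{G^{\otimes d}}$. Take $h$ to be its real part. □

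**Lemma 2:** For every $\eta\in(0,1)$ there is $\gamma>0$, depending only on $\eta$, with the following property. Let $A$ be a finite subset of the unit ball of $X$ containing $f/b$. For all large $D$ there is a linear operator $R$ on $X^{\otimes D}$ such that, for all $u$,

$$\|Ru-\langle u,f^{\otimes D}\rangle f^{\otimes D}\|\le e^{-\gamma D}\|u\|,\qquad\|Ru\|_{A,D}\le\Big(\frac{2e(1+b)}\eta\Big)^{\eta D}\|u\|_{A,D}.$$

*Proof:* Choose $\sigma\in(0,\eta/2)$ so small that $2\gamma:=\eta\sqrt\sigma-\sigma\log(e/\sigma)>0$. Let $k=\lceil\sigma D\rceil$ and $l=\lfloor\eta D/2\rfloor$. With $T_l$ the Chebyshev polynomial, put

$$Q(x)=\prod_{i=1}^k\Big(1-\frac xi\Big)\cdot\frac{T_l\big(\frac{1+\sigma-2x/D}{1-\sigma}\big)}{T_l\big(\frac{1+\sigma}{1-\sigma}\big)} .$$

Then $Q(0)=1$, $Q(1)=\dots=Q(k)=0$, and $\deg Q\le\eta D$ for large $D$. At an integer $j\in(k,D]$, the product has modulus $\binom{j-1}k\le(e/\sigma)^{\sigma D+1}$, and the numerator has modulus at most one. The denominator is at least

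$$\frac12\Big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\Big)^l\ge\frac12e^{2l\sqrt\sigma}.$$

Hence $|Q(j)|\le e^{-\gamma D}$ for $j=1,\dots,D$ when $D$ is large.

Let $\pi y=y-\langle y,f\rangle f$, and let $\pi_i$ act as $\pi$ on the $i$th factor. The $\pi_i$ are commuting orthogonal projections. Their sum $L$ has spectrum in $\{0,\dots,D\}$, and its kernel is spanned by $f^{\otimes D}$. So $R=Q(L)$ satisfies the first inequality.

Newton's formula gives $Q(x)=\sum_{j\le\eta D}c_j\binom xj$, where $|c_j|\le\sum_i\binom ji|Q(i)|\le2^j$. On the joint eigenspaces of the $\pi_i$ one checks that

$$\binom Lj=\sum_{|S|=j}\ \prod_{i\in S}\pi_i .$$

Moreover, $\|\pi a\|_A\le1+b$ for $a\in A$. Thus $R$ increases $A^{\otimes D}$-variation by a factor of at most $\sum_{j\le\eta D}\binom Dj(2+2b)^j$. The second inequality follows from $\sum_{j\le\eta D}\binom Dj\le(e/\eta)^{\eta D}$. □

**Lemma 3:** Let $A\subset X$ have $k$ elements, and let $Y$ be its complex span. Let $P$ be a homogeneous polynomial of degree $D$ on $Y$, and $\Phi$ the symmetric linear functional on $Y^{\otimes D}$ with $\Phi(z^{\otimes D})=P(z)$. Then

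$$\max_{A^{\otimes D}}|\Phi|\le(D+1)^k\max_{B_A}|P|,\qquad\|\Phi\|\le(D+1)^k\max_{B\cap Y}|P| .$$

*Proof:* For $y_1,\dots,y_r\in Y$ with $r\le k$, we have

$$P\Big(\sum z_iy_i\Big)=\sum_{|\alpha|=D}\binom D\alpha\Phi_\alpha z^\alpha,$$

where $\Phi_\alpha$ is the value of $\Phi$ on any product in which $y_i$ occurs $\alpha_i$ times. Fix $\alpha$ and put $p=\alpha/D$. The standard bound on the size of a type class [10, Ch. 11] gives $\binom D\alpha p^\alpha\ge(D+1)^{-k}$.

Let the $y_i$ be the elements of $A$. Cauchy's estimate on the torus $|z_i|=p_i$ gives $\binom D\alpha p^\alpha|\Phi_\alpha|\le\max_{B_A}|P|$, which proves the first inequality.

Now let the $y_i$ be an orthonormal basis of $Y$. Cauchy's estimate on $|z_i|=\sqrt{p_i}$ gives $\binom D\alpha|\Phi_\alpha|^2\le(D+1)^k\max_{B\cap Y}|P|^2$. There are at most $(D+1)^k$ indices $\alpha$, and the left-hand sides add up to $\|\Phi\|^2$. □

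We turn to the theorem. By Proposition 1 ii), it suffices to treat $V_d$. Lemma 1 gives $\limsup V_d(\varepsilon)^{1/d}\le\nu$.

For the converse, let $s>s'>\liminf V_d(\varepsilon)^{1/d}$. Fix $\eta\in(0,1)$ and take $\gamma$ from Lemma 2. For infinitely many $d$, some finite combination of elements of $G^{\otimes d}$, with coefficients of $l_1$ norm at most $(s')^d$, lies within $(1+\varepsilon)/2$ of $f^{\otimes d}$. Its norm is at most $2$, and its inner product with $f^{\otimes d}$ is at least $(1-\varepsilon)/2$. Divide it by this inner product. For one sufficiently large $d$, fixed from now on, we obtain $h=\sum w_ig_i$ with $g_i\in G^{\otimes d}$ and

$$\langle h,f^{\otimes d}\rangle=1,\qquad\sum|w_i|\le s^d,\qquad\|h\|\le e^{\gamma d/2}.$$

Let $A$ consist of $f/b$ and all factors of the $g_i$. Let $k$ be its cardinality and $Y$ its complex span. Note that $B_A\subseteq B_G\cap Y$. Put

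$$\theta=e^{-\gamma/2},\qquad t=s\Big(\frac{2e(1+b)}\eta\Big)^\eta .$$

For large multiples $D$ of $d$, Lemma 2 shows that $u_D=R(h^{\otimes D/d})$ lies in $Y^{\otimes D}$ and satisfies

$$\|f^{\otimes D}-u_D\|\le\theta^D,\qquad\|u_D\|_{A,D}\le t^D .$$

Let $P$ be homogeneous of degree $m\ge1$ on $Y$, and let $M$ be the maximum of $|P|$ on $(\theta B\cup tB_G)\cap Y$. For multiples $D$ of $md$, the polynomial $P^{D/m}$ is bounded by $M^{D/m}\theta^{-D}$ on $B\cap Y$ and by $M^{D/m}t^{-D}$ on $B_A$. If $\Phi$ is its symmetric functional, Lemma 3 gives

$$|P(f)|^{D/m}\le|\Phi(f^{\otimes D}-u_D)|+|\Phi(u_D)|\le2(D+1)^kM^{D/m}.$$

Letting $D\to\infty$, we get $|P(f)|\le M$. Hence $f\in\operatorname{hull}(\theta B\cup tB_G)$ and $\nu\le t$. Letting $\eta\to0$ gives $\nu\le s$, as required. □

### C. Proof of Theorem 3

If $f\in\operatorname{hull}(\theta B\cup tB_G)$, the linear polynomial $\langle\cdot,f\rangle$ gives $1\le\max(\theta,t\beta)$. Hence $\nu\ge1/\beta$. As $f\in bB_G$, we also have $\nu\le b$, which settles the case $\beta b=1$. If $\beta b>1$, apply the next lemma with $v=b$ and let $a\to\beta$.

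**Lemma 4:** If $\|f\|_G\le v$ and $a=\langle f,g\rangle>1/v$ for some $g\in G\cup-G$, then

$$\nu(f,G)\le v\exp\big(-(a-1/v)^2/384\big).$$

*Proof:* The vector $y=g/a-f$ is orthogonal to $f$, and $\|y\|\le1/a$. Put

$$\kappa=1-\frac1{av},\qquad r=\frac{\kappa a^2}{48},\qquad\delta=\frac{\kappa r}8=\frac{6r^2}{a^2}=\frac{(a-1/v)^2}{384},\qquad t=ve^{-\delta}.$$

On the annulus $1\le|w|\le4$ define

$$u(w)=f+z(w)y,\qquad z(w)=r\Big(\frac54-\frac{w+w^{-1}}2\Big).$$

The map $u$ is holomorphic, takes values in the complex span $Y$ of $f$ and $g$, and satisfies $u(2)=f$.

If $|w|=1$, then $z\in[r/4,9r/4]\subset[0,1]$. So $u=(1-z)f+zg/a$ has variation at most $v(1-\kappa z)\le ve^{-2\delta}$, and $u\in e^{-\delta}tB_G$.

If $|w|=4$, then $|z|\le27r/8$, and

$$\|u\|=(1+|z|^2\|y\|^2)^{1/2}\le\exp\Big(\frac{729r^2}{128a^2}\Big)=:e^\delta\theta .$$

Here $\theta<1$ because $729/128<6$.

Let $P$ be homogeneous of degree $m$, with $|P|\le M$ on $(\theta B\cup tB_G)\cap Y$. Then $|P\circ u|$ is at most $Me^{-m\delta}$ on the inner circle and at most $Me^{m\delta}$ on the outer one. Hadamard's three-circles theorem gives $|P(u(2))|\le M$. Hence $\nu\le t$. □

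### D. Proof of Theorem 4

Inequality (2) with $d=n=1$ gives $\beta\le1/b$. In general it gives $N_d(\varepsilon)\ge(1-\varepsilon^2)b^{2d}$, which excludes ii). It remains to derive ii) from a failure of (2).

Suppose that (2) fails for $d=m$ and $n=k$. Then some unit vector $u\in\operatorname{span}_kG^{\otimes m}$ satisfies $\langle u,f^{\otimes m}\rangle>\sqrt k/b^m$. Let

$$G'=G^{\otimes m}\cup\{u/\sqrt k\}.$$

Lemma 4 with $v=b^m$ gives $\nu(f^{\otimes m},G')<b^m$. By Lemma 1, there are $s<b^m$ and $\vartheta<1$ such that for every $j$ some finite combination $h=\sum w_iy_i$, with $y_i\in(G')^{\otimes j}$ and $w_i\neq0$, satisfies

$$\sum|w_i|\le s^j,\qquad\|f^{\otimes mj}-h\|\le2\vartheta^j .$$

If $y_i$ has $l$ factors equal to $u/\sqrt k$, put $c_i=k^l$. Then $y_i\in\operatorname{span}_{c_i}G^{\otimes mj}$ and $\|y_i\|^2\le1/c_i$.

Let $\lambda=b^{mj}$. Retain the terms of $h$ independently, the $i$th with probability $p_i=\min(1,\lambda|w_i|/c_i)$, and divide each retained term by $p_i$. The resulting sum $\tilde h$ has mean $h$. Its expected number of terms from $G^{\otimes mj}$ is at most $\sum p_ic_i\le\lambda s^j$, and

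$$\mathbb E\|\tilde h-h\|^2=\sum\Big(\frac1{p_i}-1\Big)w_i^2\|y_i\|^2\le\frac{s^j}\lambda .$$

By Markov's inequality, some outcome exceeds neither bound by more than a factor of $3$. So at most $3(sb^m)^j$ terms approximate $f^{\otimes mj}$ within $2\vartheta^j+\sqrt3\,(s/b^m)^{j/2}$.

For arbitrary $d$, take $j=\lceil d/m\rceil$ and use Proposition 1 iii). This proves ii) for any $t$ and $\theta$ with

$$(sb^m)^{1/(2m)}<t<b,\qquad\max\big(\vartheta,\sqrt{s/b^m}\,\big)^{1/m}<\theta<1 .\qquad\square$$

### E. Proof of Corollary 1

i) If $f_i$ are the coefficients of $f$, the equality $\beta b=1$ reads $\max|f_i|\sum|f_i|=\sum f_i^2$. It holds exactly when the nonzero $|f_i|$ are equal. Then $f^{\otimes d}$ has $b^{2d}$ nonzero coefficients, each of modulus $b^{-d}$, and (2) follows.

ii) Write $f/b$ as a convex combination, with positive coefficients, of elements $g_i\in G\cup-G$. If $\beta b=1$, taking inner products with $f$ forces $\langle f,g_i\rangle=1/b$ for all $i$. So $f/b$ is the point of least norm in the affine hull of the $g_i$. There are only finitely many such affine hulls.

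iii) Let $c=\langle g_1,g_2\rangle$. In case i), the preceding argument gives $\langle f,g_1\rangle=\langle f,g_2\rangle$. Hence $a_1=a_2$ and $b^2=2/(1+c)$. Inequality (2) with $d=1$, $n=2$ then gives $c\ge0$.

Conversely, let $a_1=a_2$ and $c\ge0$. The Gram matrix of $n$ elements of $G^{\otimes d}$ is the entrywise square of a positive semidefinite matrix $M$ with unit diagonal, obtained by replacing $c$ with $\sqrt c$. For such $M$, Vybíral's inequality [13] states that $\sum_{i,j}w_iw_jM_{ij}^2\ge(\sum w_i)^2/n$. A combination $h$ of these elements with weights $w_i$ has $\langle h,f^{\otimes d}\rangle=b^{-d}\sum w_i$. Therefore $\langle h,f^{\otimes d}\rangle^2\le nb^{-2d}\|h\|^2$, which is (2). □

### F. Proof of Theorem 5

Put $q=(\tau^2-1)/(\tau^2+1)$ and $\ell(r)=-\frac12\log(1-r^2)$, so that

$$E(\tau)=\ell(q)+\frac{q^2}{1-q^2}\log\frac1q .$$

We have $f=\int g_0(\cdot-s)\,d\mu(s)$, where $\mu$ has mass $\sqrt\tau$ and density proportional to $e^{-s^2(1-q)/q}$. So $b\le\sqrt\tau$. Fatou's lemma gives $\|f\|_{L_1}\le b\|g_0\|_{L_1}$, hence $b=\sqrt\tau$. Since $b^2\langle f,g_0\rangle^2=1+q>1$, Theorem 3 gives $\nu<b$. The inequality $E<E^*$ follows from

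$$\log\frac{\tau^2+1}{\tau^2-1}=2\sum_{j\ge0}\frac{\tau^{-4j-2}}{2j+1}<2\sum_{j\ge0}\frac{\tau^{-2j-2}}{2j+1}=\frac1\tau\log\frac{\tau+1}{\tau-1}.$$

By Proposition 1 iii), we may assume $d=2m$. Identify $\mathbb R^d$ with $\mathbb C^m$, let $g_s\in G^{\otimes d}$ be the Gaussian centered at $s$, and define

$$\xi_s=e^{-|s|^2/2}\big(s^\alpha/\sqrt{\alpha!}\,\big)_{\alpha\in\mathbb N_0^m}\in l_2(\mathbb N_0^m).$$

As $\langle g_s,g_{s'}\rangle=e^{-|s-s'|^2}=|\langle\xi_s,\xi_{s'}\rangle|^2$, the map $g_s\mapsto\xi_s\xi_s^*$ extends to a linear isometry $U$ from the closed span of the $g_s$ into the self-adjoint Hilbert–Schmidt operators. Let $\Pi_k$ be the projection onto the coordinates with $|\alpha|=k$. Integration in polar coordinates gives

$$\rho:=Uf^{\otimes d}=\int\xi_s\xi_s^*\,d\mu^d(s)=\sum_{k\ge0}\lambda_k\Pi_k,\qquad\lambda_k=(1-q^2)^{m/2}q^k .$$

The squared eigenvalues of $\rho$ form the $m$-fold product of the geometric distribution $((1-q^2)q^{2j})_{j\ge0}$, whose entropy is $H=2E(\tau)$. Fix $\delta>0$ and let

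$$J=\{k:\ e^{-m(H+\delta)}\le\lambda_k^2\le e^{-m(H-\delta)}\},\qquad\rho_J=\sum_{k\in J}\lambda_k\Pi_k .$$

By the law of large numbers, $\|\rho-\rho_J\|\to0$ as $m\to\infty$. Also $\max J=O(m)$, and $(\operatorname{tr}\rho_J)^2\le\operatorname{rank}\rho_J\le e^{m(H+\delta)}$.

*Lower bound on $N_d$.* The isometry $U$ maps $\operatorname{span}_nG^{\otimes d}$ to operators of rank at most $n$. By the Eckart–Young theorem, the squared distance from $\rho$ to such an operator is at least one minus the sum of the $n$ largest squared eigenvalues of $\rho$. This is at least $1-o(1)-ne^{-m(H-\delta)}$. Hence

$$N_d(\varepsilon)\ge(1-\varepsilon^2-o(1))\,e^{m(H-\delta)}.$$

*Upper bound on $N_d$.* We have

$$\rho_J=\sum_{k\in J}\int(\Pi_k\xi_s)(\Pi_k\xi_s)^*\,d\mu^d(s).$$

After normalization of the integrands, this is a mixture of rank-one operators of norm one, with total mass $\operatorname{tr}\rho_J$. By Theorem 1, a combination of $\lceil9e^{m(H+\delta)}/\varepsilon^2\rceil$ of them lies within $\varepsilon/2$ of $\rho_J$. For $z\in\mathbb C$,

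$$e^{(|z|^2-1)|s|^2}\,Ug_{zs}=\sum_{j,l\ge0}z^j\bar z^{\,l}\,(\Pi_j\xi_s)(\Pi_l\xi_s)^* .$$

The $k$th power of the Laplacian in $z$, evaluated at $z=0$, extracts a positive multiple of $(\Pi_k\xi_s)(\Pi_k\xi_s)^*$. Using finite differences, this operator is therefore a limit of images of real combinations of at most $(2k+1)^2$ Gaussians. Consequently,

$$N_d(\varepsilon)=O\big(m^2e^{m(H+\delta)}\big).$$

Letting $\delta\to0$ in the two bounds proves that $N_d(\varepsilon)^{1/d}\to e^{E(\tau)}$.

*Lower bound on $\nu$.* Let $\omega>2\log\nu$. By Theorem 2, for large $m$ there is $h=\sum w_ig_{s_i}$ with $\|f^{\otimes d}-h\|\le1/2$ and $\sum|w_i|\le e^{m\omega}$. The entire function

$$\Lambda(z)=\sum w_ie^{-(1-z)|s_i|^2}$$

is bounded by $e^{m\omega}$ on the half-plane $\operatorname{Re}z\le1$. For $|z|<1$ we have $\Lambda(z)=\operatorname{tr}(S_z\,Uh)$, where $S_z=\sum_kz^k\Pi_k$ has Hilbert–Schmidt norm $e^{m\ell(|z|)}$. Moreover, $S_q=e^{m\ell(q)}\rho$. Hence

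$$|\Lambda(z)|\le\tfrac32e^{m\ell(|z|)}\quad(|z|<1),\qquad\Lambda(q)\ge\tfrac12e^{m\ell(q)} .$$

Let $0<r<q$ and $c_r=\sqrt{1-r^2}$. In the domain $\{\operatorname{Re}z<1,\ |z|>r\}$, the function

$$\psi_r(z)=1+\log\Big|\frac{z-1+c_r}{1+c_r-z}\Big|\Big/\log\frac{1+c_r}r$$

is bounded and harmonic. It equals $1$ on the boundary line and $0$ on the boundary circle. Apply the two-constants theorem [22, Sec. 4.3] to $\Lambda$ at $z=q$ and let $m\to\infty$. This gives $\ell(q)\le(1-\psi_r(q))\ell(r)+\psi_r(q)\omega$, that is,

$$\omega\ge\ell(r)+\frac{\ell(q)-\ell(r)}{\psi_r(q)} .$$

Since $\psi_r(r)=0$, the mean value theorem gives

$$\lim_{r\uparrow q}\frac{\psi_r(q)}{q-r}=\frac{c_q}{q(1-q)}\Big/\log\frac{1+c_q}q=\frac\tau q\Big/\log\frac{\tau+1}{\tau-1}.$$

As $\ell'(q)=q/(1-q^2)$, we obtain $\omega\ge E^*(\tau)$. Therefore $\nu^2\ge e^{E^*(\tau)}$. □
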